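\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\usepackage[colorlinks=true]{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}}
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\proof}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{A local Ekeland principle for variable domination structures without contractible cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

\begin{abstract}
We study the existence of approximate solutions of vector optimization problems with finitely many criteria, when the domination cone depends continuously on the outcome and all cones contain a fixed solid cone. Such a structure may have closed curves of strict improvement. We prove that these cycles do not prevent existence as long as none of them is contractible in the core, the open set of outcomes lying between cycles. Under this condition, every Lipschitz problem on a closed bounded convex subset of a Banach space has points that satisfy a convexified multiplier rule with arbitrarily small error. If the objective has a uniformly continuous derivative, then arbitrarily small perturbations of Ekeland type have exact local nondominated solutions. The condition is also necessary for this principle when the core carries a cone-preserving flow with improving orbits. In general, the validity of the principle is undecidable, already for semialgebraic structures with eight criteria. Finally, for every structure in our class, the principle holds on the Hilbert ball if and only if a deterministic first-order method can find approximately critical points on Euclidean balls with a number of evaluations independent of the dimension.
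\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 49J53, 90C29, 58E17, 90C60
\end{flushleft}

\section{Introduction}

A variable domination structure (vds) assigns to every outcome $y$ of a vector optimization problem its own ordering cone $Q(y)$. The model goes back to Yu \cite{Yu}, and \cite{Eich} gives a systematic account of it. Its central difficulty is that domination need not be transitive, while the usual proofs of Ekeland's Variational Principle \cite{Ek} (EVP) rest on transitivity.

The literature deals with this in two ways. One can impose a transitivity property on the cones, as in \cite{BMS}. Or one can start from a given approximate solution and scalarize, as in \cite[Theorem 4.7]{BEST}, \cite[Theorem 3.9]{BMST} and \cite[Theorem 3.1]{DGST}. In the last of these papers, Durea, G\"unther, Strugariu and Tammer derive multiplier rules for locally approximately nondominated solutions. They close with two questions: whether the principle can be stated in terms of nondominated solutions of a perturbed problem, and whether the multiplier rules lead to numerical procedures.

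Behind both questions lies a more basic one: \emph{for which structures do such approximate solutions exist?} For a fixed cone and a bounded objective, it is enough to minimize a weighted sum approximately. For a smooth problem on a compact convex set, a fixed point theorem applies. For a variable cone and a noncompact feasible set, neither argument is available. The apparent obstacle is a \emph{cycle}, that is, a closed curve of outcomes along which one always improves. A cycle rules out every utility function, and a descent method may follow it forever.

We show that a cycle is not in itself an obstacle, and that its homotopy class matters. Throughout, $Q$ is a continuous vds on $\R^m$ whose values contain a fixed ball centered at a vector $k$, and the objective $f$ is single-valued. The \emph{core} of $Q$ is the set of outcomes that lie on an improving curve leading from a cycle to a cycle. Our main result, Theorem \ref{thm:main}, contains the following statement.

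\begin{quote}
\emph{Suppose that no cycle of $Q$ is contractible in the core. Let $\Omega$ be a nonempty closed bounded convex subset of a Banach space, and let $f$ be Lipschitz with a uniformly continuous derivative. Then, for every $\lambda>0$, some $\overline{x}\in\Omega$ is a local nondominated solution for $f+\lambda\Vert\cdot-\overline{x}\Vert k$ on $\Omega$.}
\end{quote}

No approximate solution is assumed to be given. For objectives that are only Lipschitz, we obtain points satisfying a convexified approximate multiplier rule. The hypothesis holds on a nonempty open set of structures with cycles in $\R^3$ (Example \ref{ex:three}), and in the presence of a cycle the word ``local'' cannot be removed (Remark \ref{rmk:sharp}). We know of no earlier principle that produces such solutions for structures with cycles without assuming compactness or a given approximate solution.

The homotopy condition reflects the problem and not only our proof. If the core carries a cone-preserving flow with improving orbits, the condition is necessary as well as sufficient (Corollary \ref{cor:exact}). Moreover, to every word $w$ in a finitely presented group we associate a semialgebraic vds on $\R^8$, always with cycles, for which the principle holds exactly when $w\neq1$ (Theorem \ref{thm:group}). Hence no algorithmically checkable condition characterizes the principle. We do not claim that our condition is necessary for every vds.

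The existence question also decides a form of the numerical one. For every $Q$ in our class, the principle holds on the unit ball of $\ell^2$ if and only if approximately critical points on the unit ball of $\R^n$ can be found by a deterministic first-order method with a number of evaluations independent of $n$ (Theorem \ref{thm:num}). Dimension-free bounds are known for the Pareto cone \cite{FVV}; see \cite{Sam} for lower bounds in that case and \cite{BB} for a descent method under variable orders. For general problems with decision-dependent losses, exponentially many queries can be needed \cite{ACPSY}.

Several of our tools come from other areas. Cycles of improvement are the Ville cycles of consumer theory \cite{HR}, and their duality with differential forms was studied by Sullivan \cite{Sul}. Multivalued functions were brought into critical point theory by Novikov \cite{Nov}; see also \cite{Far}. On a noncompact set one needs, in addition, a uniform bound on the lengths of deformed paths, and this is the main point in the proof of Theorem \ref{thm:main}. The counterexample in Section \ref{s:contr} pushes a solution to infinity along a ray, as in \cite{LS}, with a tube construction modeled on \cite{HPV}. We also use Goldstein's enlargement of the subdifferential \cite{Gol}, a quasimorphism of Rolli \cite{Rol}, and the resisting oracle of \cite{NY}.

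Section \ref{s:prel} introduces the solution concepts and the core. Section \ref{s:exist} proves the existence theorem. Section \ref{s:contr} treats contractible cycles, and Section \ref{s:num} treats numerical procedures. Section \ref{s:concl} lists what remains open.

\medskip

In what follows, $Y=\R^m$ has the Euclidean norm, $X$ is a real Banach space with dual $X^*$, and $\Omega\subseteq X$ is a nonempty closed bounded convex set. Its diameter is $\Delta$, and we disregard the trivial case $\Delta=0$. Open and closed balls are written $B(x,r)$ and $\overline{B}(x,r)$, the distance to a set is $d(\cdot,A)$, and $N(\Omega,x)$ is the normal cone of convex analysis. We fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$.

\section{Approximate solutions and improving curves in optimization with vds}\label{s:prel}

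Let $Q:Y\rightrightarrows Y$ have as values closed convex cones different from $Y$, and let $k\in Y$. The set of normalized weights at $y$ is
\[
W(y):=\{y^*\in Q(y)^+\mid\langle y^*,k\rangle=1\},
\]
where $Q(y)^+$ is the positive dual cone.

\begin{df}[regular vds]
We call $Q$ regular if the following conditions hold:

(a) (\textsc{Interiority Condition}) there is $r>0$ such that $\overline{B}(k,r)\subseteq Q(y)$ for all $y\in Y$;

(b) (\textsc{Continuity Condition}) $W$ is continuous for the Hausdorff distance.
\end{df}

From now on $Q$ is regular. Its values need not be pointed. By (a), $W(y)$ is a nonempty compact convex subset of $\overline{B}(0,1/r)$, and the Gerstewitz functional of $Q(y)$ is
\[
s(y,d):=\inf\{t\in\R\mid d\in tk-Q(y)\}=\max_{y^*\in W(y)}\langle y^*,d\rangle .
\]
The function $s$ is continuous, sublinear in $d$, and satisfies $s(y,d+tk)=s(y,d)+t$. One has $s(y,d)\leq0$ iff $d\in-Q(y)$, and $s(y,d)<0$ iff $d\in-\operatorname{int}Q(y)$. In the latter case we call $d$ \emph{improving} at $y$.

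We use the solution concepts of \cite[Definitions 2.2 and 2.4]{DGST}.

\begin{df}[nondominated and approximately nondominated solutions]
Let $f:X\to Y$ and $\overline{x}\in\Omega$.

(i) The point $\overline{x}$ is a local nondominated solution for $f$ on $\Omega$ if $f(\overline{x})\notin f(x)+Q(f(x))$ for all $x\in\Omega$ near $\overline{x}$ with $f(x)\neq f(\overline{x})$.

(ii) Given $\varepsilon,\delta>0$, it is an $(\varepsilon,\delta,k)$-nondominated solution if $f(\overline{x})-\delta k\notin f(x)+(Q(f(x))\setminus\{0\})$ for all $x\in\Omega\cap B(\overline{x},\varepsilon)$ with $f(x)\neq f(\overline{x})$.
\end{df}

For a Lipschitz objective, every point satisfies (ii) when $\delta/\varepsilon$ is large, so the case of interest is that of a small ratio $\delta/\varepsilon$.

We call $f:X\to Y$ \emph{uniformly smooth} if it is Lipschitz and has a uniformly continuous Fr\'echet derivative $Df$. Its \emph{gap function} is the continuous nonnegative function
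\[
\Theta_f(x):=\sup_{u\in\Omega}\big[-s\big(f(x),Df(x)(u-x)\big)\big],\qquad x\in\Omega.
\]
We need the following consequence of the classical EVP, applied to a linear function. For $x\in\Omega$, $x^*\in X^*$ and $\tau>0$,
\begin{equation}\label{eq:BR}
\inf_{u\in\Omega}\langle x^*,u-x\rangle\geq-\tau^2
\ \Longrightarrow\
\exists\,\overline{x}\in\Omega\cap\overline{B}(x,\tau):\
0\in x^*+N(\Omega,\overline{x})+\tau\overline{B}_{X^*}.
\end{equation}

\begin{pr}\label{pr:equiv}
For a uniformly smooth $f$, the following statements are equivalent:

(i) for every $\lambda>0$, some $\overline{x}\in\Omega$ is a local nondominated solution for $f+\lambda\Vert\cdot-\overline{x}\Vert k$ on $\Omega$;

(ii) for every $\lambda>0$, there is an $(\varepsilon,\delta,k)$-nondominated solution for $f$ on $\Omega$ with $\varepsilon\leq\lambda$ and $\delta\leq\lambda\varepsilon$;

(iii) for every $\lambda>0$, there are $\overline{x}\in\Omega$ and $y^*\in W(f(\overline{x}))$ with
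\[
0\in Df(\overline{x})^*y^*+N(\Omega,\overline{x})+\lambda\overline{B}_{X^*};
\]

(iv) $\inf_\Omega\Theta_f=0$.
\end{pr}

\proof The map $Df$ is uniformly continuous, and $W$ is uniformly continuous on bounded sets. Hence, uniformly in $\overline{x}\in\Omega$,
\begin{equation}\label{eq:taylor}
s\big(y,f(x)-f(\overline{x})\big)=s\big(f(\overline{x}),Df(\overline{x})(x-\overline{x})\big)+o(1)\Vert x-\overline{x}\Vert
\end{equation}
as $\Vert x-\overline{x}\Vert+\Vert y-f(\overline{x})\Vert\to0$.

Let $\overline{x}$ satisfy (iii) with $\lambda/2$. By \eqref{eq:taylor}, we have $s(y,f(x)-f(\overline{x}))>-\lambda\Vert x-\overline{x}\Vert$ for $x\in\Omega\setminus\{\overline{x}\}$ near $\overline{x}$ and $y$ near $f(\overline{x})$. The choice $y=f(x)+\lambda\Vert x-\overline{x}\Vert k$ gives (i). The choice $y=f(x)$ gives (ii), with $\varepsilon$ small and $\delta=\lambda\varepsilon$.

Next, insert $x=\overline{x}+t(u-\overline{x})$, $u\in\Omega$, in \eqref{eq:taylor}, with the same two choices of $y$. Under (i), the left-hand side is at least $-\lambda t\Delta$ for small $t>0$, so $\Theta_f(\overline{x})\leq\lambda\Delta$. Under (ii), with $\lambda\leq\Delta$ and $t=\varepsilon/(2\Delta)$, it is at least $-\delta$, so $\Theta_f(\overline{x})\leq2\lambda\Delta+o(1)$ as $\lambda\to0$. Thus each of (i) and (ii) implies (iv).

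Finally, let $\Theta_f(x)\leq\tau^2$. By the minimax theorem, there is $y^*\in W(f(x))$ such that $x^*=Df(x)^*y^*$ satisfies the premise of \eqref{eq:BR}. Replacing $Df(x)$ by $Df(\overline{x})$ and $y^*$ by its nearest point in $W(f(\overline{x}))$ causes an error that tends to zero with $\tau$. Hence (iv) implies (iii).\qed

\begin{df}[Ekeland property]
We say that $Q$ has the Ekeland property on $\Omega$ if the statements of Proposition \ref{pr:equiv} hold for every uniformly smooth $f:X\to Y$.
\end{df}

\begin{rmk}\label{rmk:compact}
If $\Omega$ is compact, every regular vds has this property. Indeed, if $\Theta_f>0$ on $\Omega$, a partition of unity gives a continuous map $U:\Omega\to\Omega$ with $s(f(x),Df(x)(U(x)-x))<0$ for all $x$. This map has no fixed point, contrary to Schauder's theorem.
\end{rmk}

We now define the objects in the outcome space that enter our condition.

\begin{df}[cycles and core]
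A Lipschitz curve $\gamma:[a,b]\to Y$, $a<b$, is improving if there is $\tau>0$ with $s(\gamma(t),\gamma'(t))\leq-\tau$ for almost all $t$. In this case we write $\gamma(a)\rightsquigarrow\gamma(b)$. A cycle is a closed improving curve. The core of $Q$ is
\[
\core:=\{y\in Y\mid\exists\,y_1,y_2:\ y_1\rightsquigarrow y_1\rightsquigarrow y\rightsquigarrow y_2\rightsquigarrow y_2\}.
\]
\end{df}

An improving curve remains improving when a small affine function is added to it. So the relation $\rightsquigarrow$ is open, and $\core$ is an open set containing all cycles. By Jensen's inequality and the continuity of $s$, a sufficiently fine mollification of a cycle is a $C^\infty$ cycle, homotopic to it in $\core$.

Given a compact set $E\subseteq Y$ and $L,\tau>0$, an \emph{$(E,L,\tau)$-curve} is an $L$-Lipschitz curve in $E$ with $s(\gamma,\gamma')\leq-\tau$ almost everywhere.

\begin{lm}\label{lm:core}
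Fix $E$, $L$ and $\tau$.

(i) There is $\eta>0$ such that, if $\gamma$ is an $(E,L,\tau)$-curve on $[a,b]$ with $b-a\geq1$ and $e:=\gamma(a)-\gamma(b)$ satisfies $\Vert e\Vert\leq\eta$, then $t\mapsto\gamma(t)+\frac{t-a}{b-a}e$ is a cycle.

(ii) There are a positive integer $N$ and a compact, possibly empty, set $C\subseteq\core$ such that $\gamma(0)\in C$ for every $(E,L,\tau)$-curve on $[-N,N]$.
\end{lm}

\proof Assertion (i) follows from the uniform continuity of $s$ on bounded sets.

For (ii), Jensen's inequality gives
\[
s\Big(\gamma(t),\frac{\gamma(t+h)-\gamma(t)}{h}\Big)\leq-\tau+o(1)\qquad(h\downarrow0),
\]
uniformly over all $(E,L,\tau)$-curves. Hence a locally uniform limit of such curves is again one. By the Arzel\`a--Ascoli theorem, the set $C_0$ of the values $\gamma(0)$ of the $(E,L,\tau)$-curves defined on all of $\R$ is compact. For such a curve there are integers $0<i<j$ with $\Vert\gamma(i)-\gamma(j)\Vert\leq\eta$, and then $\gamma(i)\rightsquigarrow\gamma(i)$ by (i). The same holds for negative times, so $C_0\subseteq\core$.

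Choose a compact set $C\subseteq\core$ with $C_0\subseteq\operatorname{int}C$. If (ii) failed for every $N$, a subsequence of counterexamples would converge to an $(E,L,\tau)$-curve on $\R$ with $\gamma(0)\notin\operatorname{int}C$, which is impossible.\qed

\section{Existence of approximate solutions in the presence of cycles}\label{s:exist}

Let $f:X\to Y$ be Lipschitz and let $\partial_C$ denote the Clarke subdifferential. For $\rho>0$, put
\[
\partial^Q_\rho f(x):=\overline{\operatorname{conv}}^{\,*}\bigcup\big\{\partial_C(y^*\circ f)(z)\ \big|\ z\in B(x,\rho),\ y^*\in W(f(z))\big\}.
\]
This set is convex and weak$^*$ compact. If $X$ is an Asplund space, one obtains the same set with the Mordukhovich coderivative $D^*f(z)(y^*)$ in place of $\partial_C(y^*\circ f)(z)$; see \cite[Theorems 1.90 and 3.57]{Mor}.

\begin{thm}\label{thm:main}
Let $Q$ be a regular vds on $\R^m$ that satisfies the following condition:

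(\textsc{Homotopy Condition}) no cycle of $Q$ is contractible in the core $\core$.

\noindent Let $\Omega$ be a nonempty closed bounded convex subset of a Banach space $X$. Then:

(i) for every Lipschitz $f:X\to Y$ and every $\lambda>0$, there is $\overline{x}\in\Omega$ with
\[
0\in\partial^Q_\lambda f(\overline{x})+N(\Omega,\overline{x})+\lambda\overline{B}_{X^*};
\]

(ii) $Q$ has the Ekeland property on $\Omega$.
\end{thm}

The proof considers all descent sequences of a fixed length at once. If there are no approximate solutions, these sequences form a contractible space that maps into the core. Any two sequences with a sufficient margin of descent can be joined in this space by a path of uniformly bounded length. An infinite descent sequence therefore returns near an earlier outcome in a homotopically trivial way, and this produces a contractible cycle.

\medskip

\proof Let $f$ be $L$-Lipschitz, and let $\Phi_\rho(x;\cdot)$ be the support function of $\partial^Q_\rho f(x)$. It is sublinear and $(L/r)$-Lipschitz, and $\Phi_\rho(x;\cdot)\leq\Phi_{\rho'}(x';\cdot)$ whenever $B(x,\rho)\subseteq B(x',\rho')$. We claim that
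\begin{equation}\label{eq:claim}
\forall\rho,\tau>0\ \ \exists\,x\in\Omega\ \ \forall u\in\Omega:\quad\Phi_\rho(x;u-x)\geq-\tau.
\end{equation}
Both assertions follow from this. For (i), take $\rho=\lambda/2$ and $\tau=\lambda^2/4$, use the minimax theorem to find $x^*\in\partial^Q_\rho f(x)$ with $\inf_{u\in\Omega}\langle x^*,u-x\rangle\geq-\lambda^2/4$, and apply \eqref{eq:BR}. If $f$ is uniformly smooth, then $\Phi_\rho(x;u-x)\to s(f(x),Df(x)(u-x))$ uniformly on $\Omega\times\Omega$ as $\rho\downarrow0$. So \eqref{eq:claim} gives $\inf_\Omega\Theta_f=0$, which proves (ii).

Suppose that \eqref{eq:claim} fails. Then there are $\rho,\tau>0$ such that for every $x\in\Omega$ some $u\in\Omega$ satisfies
\[
\Phi_{3\rho}(x;u-x)<-2\tau.
\]
Call such a pair $(x,u)$ \emph{strong}. Decreasing $\rho$, we may assume that $L\rho/r\leq\tau$. Call $(x,u)\in\Omega\times\Omega$ \emph{admissible} if $\Phi_{\rho'}(x;u-x)<-\tau$ for some $\rho'>\rho$. The admissible pairs form a relatively open subset of $\Omega\times\Omega$, whose sections for fixed $x$ are convex. Moreover,
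\begin{equation}\label{eq:near}
(x,u)\text{ strong},\quad x'\in\Omega\cap\overline{B}(x,\rho)\quad\Longrightarrow\quad(x',u)\text{ admissible},
\end{equation}
because $\Phi_{2\rho}(x';u-x')\leq\Phi_{3\rho}(x;u-x)+L\rho/r<-\tau$.

\emph{Step 1: chains.} Fix $h\in(0,1]$ with $h\Delta\leq\rho$. A tuple $(x_0,u_0,\dots,u_{n-1})\in\Omega^{n+1}$ determines the points
\[
x_{l+1}:=x_l+h(u_l-x_l)\in\Omega,\qquad 0\leq l<n,
\]
which depend affinely on the tuple. We call the tuple a \emph{chain} if all pairs $(x_l,u_l)$ are admissible, and a \emph{strong chain} if all are strong. Let $\mathcal{S}_n$ be the set of chains, with $\mathcal{S}_0=\Omega$.

For an admissible pair $(x,u)$, consider $\gamma(t)=f(x+th(u-x))$ on $[0,1]$. Where $\gamma$ is differentiable, $\langle y^*,\gamma'(t)\rangle$ is at most the Clarke derivative of $y^*\circ f$ at $x+th(u-x)\in\overline{B}(x,\rho)$ in the direction $h(u-x)$. Hence $s(\gamma,\gamma')\leq-h\tau$ almost everywhere. So $f$ maps the polygon of a chain to an $(E,L\rho,h\tau)$-curve, where $E$ is the closure of $f(\Omega)$.

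Take $\eta$, $N$ and $C$ from Lemma \ref{lm:core} for these data, with $\eta$ so small that $C+\overline{B}(0,\eta)\subseteq\core$. With $\mathcal{S}:=\mathcal{S}_{2N}$, we obtain a continuous map
\[
\mu:\mathcal{S}\to C,\qquad\mu(x_0,u_0,\dots,u_{2N-1}):=f(x_N).
\]

\emph{Step 2: $\mathcal{S}$ is contractible.} The sets $\{x\in\Omega\mid(x,u)\text{ is admissible}\}$, $u\in\Omega$, form an open cover of $\Omega$. A locally finite partition of unity subordinate to it gives a continuous map $U:\Omega\to\Omega$ such that $(x,U(x))$ is always admissible. Moving the last entry $u_n$ along the segment to $U(x_n)$ is a deformation retraction of $\mathcal{S}_{n+1}$ onto a homeomorphic copy of $\mathcal{S}_n$. By induction, $\mathcal{S}$ is homotopy equivalent to the convex set $\Omega$.

\emph{Step 3: uniformly short paths.} We show that there is $\Lambda$ such that any two strong chains in $\mathcal{S}$ are joined by a path $\pi:[0,1]\to\mathcal{S}$ for which $\mu\circ\pi$ is $\Lambda$-Lipschitz.

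Let $x_0(t)$ be the segment joining the two initial points; it is $\Lambda_0$-Lipschitz with $\Lambda_0:=\Delta$. Suppose that $x_l(t)$ is already defined, is $\Lambda_l$-Lipschitz, and joins the $l$-th points of the two chains. Put $q:=\lceil\Lambda_l/\rho\rceil$. At every node $t=j/q$, choose $u_l(t)$ so that $(x_l(t),u_l(t))$ is strong, using the entries of the given chains at $t=0$ and $t=1$. Interpolate $u_l$ linearly between the nodes. By \eqref{eq:near} and convexity, $(x_l(t),u_l(t))$ is admissible for every $t$. The resulting path $x_{l+1}(t)$ is Lipschitz with constant $\Lambda_{l+1}:=\Lambda_l+q\Delta$. After $2N$ steps we have the path $\pi$, and $\Lambda:=L\Lambda_N$ does not depend on the two chains.

\emph{Step 4: a contractible cycle.} Choose an infinite sequence of strong pairs $(x_i,u_i)$ with $x_{i+1}=x_i+h(u_i-x_i)$, and put
\[
\sigma_i:=(x_i,u_i,\dots,u_{i+2N-1})\in\mathcal{S}.
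\]
The $l$-th point of $(1-t)\sigma_i+t\sigma_{i+1}$ is $(1-t)x_{i+l}+tx_{i+l+1}$, which lies within $\rho$ of both $x_{i+l}$ and $x_{i+l+1}$. By \eqref{eq:near} and convexity, the segment $[\sigma_i,\sigma_{i+1}]$ is contained in $\mathcal{S}$. The image under $\mu$ of the polygon through $\sigma_0,\sigma_1,\dots$ is the image under $f$ of the polygon through $x_N,x_{N+1},\dots$. It is therefore an $(E,L\rho,h\tau)$-curve $\gamma:[0,\infty)\to C$, with $\gamma(i)=\mu(\sigma_i)$.

Let $\pi_i$ join $\sigma_0$ to $\sigma_i$ as in Step 3, and put $\alpha_i:=\mu\circ\pi_i$. These are $\Lambda$-Lipschitz paths in the compact set $C$. Hence there are $i<j$ with $\max_t\Vert\alpha_i(t)-\alpha_j(t)\Vert\leq\eta$. Let $\beta$ be the segment from $\gamma(j)$ to $\gamma(i)$. Write $*$ for concatenation and $\simeq$ for homotopy in $\core$ with fixed endpoints. Step 2 gives $\alpha_i*\gamma|_{[i,j]}\simeq\alpha_j$, and the linear homotopy between $\alpha_j$ and $\alpha_i$ gives $\alpha_j*\beta\simeq\alpha_i$. Consequently, the loop $\gamma|_{[i,j]}*\beta$ is contractible in $\core$.

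Put $e:=\gamma(i)-\gamma(j)$. The map $(t,\theta)\mapsto\gamma(t)+\theta e$ sends the rectangle $[i,j]\times[0,1]$ into $\core$. Two sides of the rectangle give the loop just considered. Its diagonal gives $t\mapsto\gamma(t)+\frac{t-i}{j-i}e$, which is a cycle by Lemma \ref{lm:core} (i). This cycle is contractible in $\core$, contrary to the Homotopy Condition.\qed

The Homotopy Condition is automatic if there are no cycles. It also follows when suitably compatible utility functions exist locally on the core.

\begin{cor}\label{cor:forms}
Let $Q$ be regular, and let $\omega$ be a one-form on an open set containing $\core$, with $\omega(y)\in Q(y)^+\setminus\{0\}$ for all $y$ in this set. Suppose that one of the following conditions holds:

(a) $\omega$ is of class $C^1$ and $d\omega=0$;

(b) $\omega$ is real analytic and $\omega\wedge d\omega=0$.

\noindent Then the conclusions of Theorem \ref{thm:main} hold.
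\end{cor}

\proof It suffices to consider a smooth cycle $\gamma$. We have $\omega(\gamma')\leq\omega(k)\,s(\gamma,\gamma')<0$. In case (a), $\oint_\gamma\omega\neq0$, so $\gamma$ is not contractible. In case (b), $\gamma$ is transverse to a real analytic foliation of codimension one. By Haefliger's theorem \cite{Hae}, a closed transversal to such a foliation is never contractible.\qed

In the examples we write $y=(z,h)\in\R^{m-1}\times\R$ and $k=(0,1)$, and we denote directions by $\dot y=(\dot z,\dot h)$. If $a$ and $b>0$ are bounded and continuous, then
\begin{equation}\label{eq:lorentz}
s(y,\dot y)=\dot h+\langle a(y),\dot z\rangle+b(y)\Vert\dot z\Vert
\end{equation}
is the Gerstewitz functional of the regular vds $Q(y)=\{d\mid s(y,-d)\leq0\}$, whose values are pointed. The next lemma locates the core.

\begin{lm}\label{lm:lens}
Let $Z\subseteq\R^{m-1}$ be nonempty, let $\epsilon>0$, and put $D_Z(y):=|h|+d(z,Z)$. If $s(y,\dot y)\geq\dot h+\Vert\dot z\Vert$ whenever $D_Z(y)>\epsilon$, then $\core\subseteq\{D_Z\leq\epsilon\}$.
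\end{lm}

\proof The functions $u_\pm:=h\pm d(z,Z)$ decrease strictly along improving curves in $\{D_Z>\epsilon\}=\{u_+>\epsilon\}\cup\{u_-<-\epsilon\}$. So an improving curve can neither enter $\{u_+>\epsilon\}$ nor leave $\{u_-<-\epsilon\}$, and no cycle meets either set. Hence no point of the first set can be reached from a cycle, and no cycle can be reached from a point of the second.\qed

On $\R^2$, let $\vartheta:=(\zeta_1d\zeta_2-\zeta_2d\zeta_1)/\max\{\Vert\zeta\Vert^2,1/4\}$. This form has norm at most $2$, and it is the angle form for $\Vert\zeta\Vert>1/2$.

\begin{ex}\label{ex:three}
Let $m=3$, write $y=(\zeta,h)$, let $Z$ be the unit circle, and define
\[
s(y,\dot y):=\dot h+\vartheta(\dot\zeta)+\Big(\frac12+3\min\{1,4D_Z(y)\}\Big)\Vert\dot\zeta\Vert .
\]
Along the clockwise unit circle in the plane $h=0$ one has $s=-1/2$, so this circle is a cycle. By Lemma \ref{lm:lens}, the core lies in the solid torus $\{D_Z\leq1/4\}$. The form $dh+\vartheta$ belongs to $W(y)$ and is closed near this torus. So Corollary \ref{cor:forms} applies.

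All these assertions remain true if $s$ is changed by at most $\frac14\Vert\dot\zeta\Vert$. Thus every regular vds with the same $k$, whose weight sets are uniformly within $1/4$ of the present ones, has a cycle and has the Ekeland property on every closed bounded convex set.
\end{ex}

\begin{rmk}\label{rmk:sharp}
Suppose that $Q$ has a cycle, which we take smooth and $2\pi$-periodic and denote by $\gamma$.

(i) Boundedness of $\Omega$ cannot be replaced by boundedness of $f$, as $f=\gamma$ on $\R$ shows.

(ii) The solution of the perturbed problem cannot be required to be global. On the unit disc, take
\[
f(te^{i\theta})=\chi(2t-1)\gamma(\theta)+A(1-t^2)k
\]
with $A$ large. The outward radial derivative is improving for $0<t<1$, and the angular derivative is improving for $t=1$. So $\Theta_f$ vanishes only at $0$, and the points $\overline{x}$ in Proposition \ref{pr:equiv} (i) tend to $0$ with $\lambda$. Since $f(0)-f(1)=Ak-\gamma(0)\in\operatorname{int}\bigcap_yQ(y)$, for small $\lambda$ they are dominated in the perturbed problem by the boundary point $1$.
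\end{rmk}

\section{Domination structures with contractible cycles}\label{s:contr}

\subsection{Problems without approximate solutions}

We begin with a construction for cones that are invariant under translation in one direction. It is stated for open sets of directions, so that it can be transported by smooth maps.

\begin{pr}\label{pr:ray}
Let $V$ be a finite dimensional space, $k\in V\setminus\{0\}$, and let $I\subseteq V\times V$ be an open set whose sections $I(y)$ are closed under addition and multiplication by positive numbers. Suppose that $-k\in I(y)=I(y+tk)$ for all $y$ and $t$, and that a $2\pi$-periodic $C^\infty$ curve $\gamma$ satisfies $\gamma'\in I(\gamma)$ everywhere.

Then there are a closed ball $\Omega$ in a separable infinite dimensional Hilbert space $X$, a compact set $C\subseteq I$, and a $C^\infty$ map $F:X\to V$, with first and second derivatives bounded on bounded sets, such that
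\begin{equation}\label{eq:goal}
\forall x\in\Omega\ \ \exists\,u\in\Omega:\quad\big(F(x),DF(x)(u-x)\big)\in C.
\end{equation}
\end{pr}

The map $F$ will have an infinitely long valley and a parallel line of saddles. Its values run through the cycle in one sense along the valley and in the opposite sense along the saddles.

\medskip

\proof All values of $F$ will lie in $V_0:=\operatorname{conv}(\{0\}\cup\gamma(\R))+\R k$. By compactness and invariance, there is a closed convex cone $P$ with $k\in\operatorname{int}P$ and $-\operatorname{int}P\subseteq I(y)$ for all $y\in V_0$. Write $y\ll y'$ if $y'-y\in\operatorname{int}P$. In this proof, a direction $v$ is called \emph{good} at $x$ if $DF(x)v\in I(F(x))$.

\emph{Step 1: two profiles.} Define
\begin{align*}
\sigma_1(\theta)&:=4-5\chi(\theta+1)+3\chi(\theta)+\chi(\theta/3),
&\Gamma_1(\theta)&:=\sigma_1(\theta)k+\chi(\theta-1)\gamma(-\theta),\\
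\sigma_2(\theta)&:=5-7\chi(\theta+1)-\chi\big((\theta+1)/4\big),
&\Gamma_2(\theta)&:=\sigma_2(\theta)k+\chi(\theta-1)\gamma(\theta).
\end{align*}
Here $\sigma_1'<0$ on $(-1,0)$, $\sigma_1(0)=-1$, $\sigma_1'>0$ on $(0,3)$, and $2\leq\sigma_1\leq3$ on $[1,\infty)$. Also, $\sigma_2'<0$ on $(-1,3)$ and $\sigma_2\leq-2$ on $[0,\infty)$. Both functions are constant for $\theta\leq-1$ and for $\theta\geq3$.

Replacing $k$ by a large multiple, we may assume that $-k\ll\gamma\ll k$ and that $\Gamma_2'\ll0\ll\Gamma_1'$ on $[1,2]$. Then
\begin{align}
&\Gamma_1\ll4k\ \text{ and }\ \Gamma_2\ll5k\quad\text{for }\theta>-1,\label{eq:p1}\\
&\Gamma_2\ll\Gamma_1\quad\text{for }\theta\geq0,\qquad k\ll\Gamma_1\quad\text{for }\theta\geq1,\label{eq:p2}\\
&\Gamma_2'\in I(\Gamma_2)\quad\text{for }\theta>-1,\qquad-\Gamma_1'\in I(\Gamma_1)\quad\text{for }\theta>0.\label{eq:p3}
\end{align}

\emph{Step 2: a tube.} Let $(e_j)_{j\geq0}$ be the standard basis of $\ell^2$. Take a $C^\infty$ function $\phi:\R\to[0,1]$ that is supported in $[-\pi,2\pi]$ and equals $1$ on $[-\pi/2,3\pi/2]$. Put
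\[
c(\theta):=\sum_{j\geq0}\phi(\theta-2\pi j)e_j-e_0,\qquad\theta>-\pi/2.
\]
Then $\Vert c\Vert\leq3$, each derivative of $c$ is bounded, and $c(\theta)=0$ for $\theta\leq\pi$. If $0\leq i<j$ and $-\pi/2<t\leq3\pi/2$, then
\[
\Vert c(t+2\pi i)-c(t+2\pi j)\Vert\geq1.
\]
To see this, compare the $j$-th coordinates if $t\leq\pi$, and the $i$-th coordinates otherwise.

Therefore, for $\xi=(\zeta,p)\in\mathbb{C}\times\ell^2$, there is at most one argument $\theta>-\pi/2$ of $\zeta$ for which
\[
\nu=(\nu_0,\nu_1):=\big(|\zeta|-1,\ p-c(\theta)\big)
\]
has norm less than $1/3$. On the open set where it exists, $(\theta,\nu)$ are smooth coordinates, and the change of coordinates has bounded derivatives in both directions. This open set contains the closed tube $\mathcal{T}:=\{\Vert\nu\Vert\leq1/4,\ \theta\geq-1\}$.

Let $\xi_0:=(1,0)$ and $q:=\Vert\xi-\xi_0\Vert^2$. In the part $|\theta|\leq1$ of the tube,
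\begin{equation}\label{eq:q}
q=\Vert\nu\Vert^2+2(1+\nu_0)(1-\cos\theta).
\end{equation}
The ball $\{q\leq1/16\}$ lies in the part $|\theta|<1/2$ of $\mathcal{T}$.

\emph{Step 3: the map.} Put $\beta(t):=1-\chi(16t)$ and
\[
G_0:=\frac{q}{1+q}\,k,\qquad
G_1:=4k+\beta(\Vert\nu\Vert^2)(\Gamma_1(\theta)-4k),\qquad
G_2:=5k+\beta(\Vert\nu\Vert^2)(\Gamma_2(\theta)-5k),
\]
with $G_1=4k$ and $G_2=5k$ outside $\mathcal{T}$. These functions of $\xi$ are smooth, with bounded derivatives. On the real Hilbert space $X:=\mathbb{C}\times\ell^2\times\R$, define
\[
F(\xi,z):=G_0+\chi(z-1)(G_1-G_0)+\chi(z-2)(G_2-G_1)+\eta(z-\kappa)^2k,
\qquad\kappa:=3\beta(q),
\]
where $\eta>0$ will be small. Then
\begin{equation}\label{eq:dz}
\partial_zF=\chi'(z-1)(G_1-G_0)+\chi'(z-2)(G_2-G_1)+2\eta(z-\kappa)k.
\end{equation}
Let $\Omega$ be the closed ball with center $(\xi_0,0)$ and radius $10$.

\emph{Step 4: the outer region.} Let $x=(\xi,z)\in\Omega$. If $|z|\geq4$, take $u=(\xi,0)$. Then $DF(x)(u-x)=-2\eta z(z-\kappa)k$, and $z(z-\kappa)\geq4$.

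Next, suppose that $\xi\notin\mathcal{T}$, or that $\xi\in\mathcal{T}$, $\theta\geq1$ and $z\leq2$. Then $1/16<q\leq100$ and $\kappa$ vanishes near $\xi$. If $z\geq1/2$, take $u=(\xi,0)$; by \eqref{eq:p2} and \eqref{eq:dz}, $DF(x)(u-x)\in-\frac{\eta}{2}k-P$. If $z\leq1/2$, take $u=(\xi_0,z)$; then $DF(x)(u-x)=-2q(1+q)^{-2}k$.

In all these cases $u\in\Omega$, and for fixed $\eta>0$ the pairs in \eqref{eq:goal} lie in a compact subset of $V_0\times(-\operatorname{int}P)\subseteq I$.

\emph{Step 5: the inner region.} The remaining points satisfy
\begin{equation}\label{eq:inner}
\xi\in\mathcal{T},\qquad|z|\leq4,\qquad\text{and}\quad(\theta\leq1\ \text{ or }\ z\geq2).
\end{equation}
Restrict $\nu_1$ to a line $\R e$ with $\Vert e\Vert=1$. On the set \eqref{eq:inner}, the value and the first derivatives of this restriction of $F$, in the coordinates $(\theta,\nu,z)$, do not depend on $e$ and are $2\pi$-periodic for $\theta\geq3$. This follows from \eqref{eq:q} for $\theta\leq1$. For $\theta\geq1$ and $z\geq2$, it follows because $\kappa$ and the coefficient of $G_0$ vanish together with their derivatives. So it suffices to consider one line and the compact set $A\subseteq\R^4$ given by \eqref{eq:inner} and $\theta\leq3+2\pi$.

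By \eqref{eq:dz}, for every $\eta>0$ the directions $-\partial_z$ and $\partial_z$ are good on the respective relatively open subsets
\[
O_+:=\{G_0\ll G_1\ll G_2,\ z>\kappa\},\qquad O_-:=\{G_2\ll G_1\ll G_0,\ z<\kappa\}
\]
of $A$. Call a point \emph{lateral} if $\Vert\nu\Vert=1/4$ or $\theta=-1$. The set $O_+$ contains the lateral points with $z>0$, and $O_-$ contains the points with $\xi=\xi_0$ and $z<3$. We show that, for $\eta=0$, each point of $A\setminus(O_+\cup O_-)$ has a good direction. There are three cases.

\begin{itemize}
\item \emph{$z\leq2$ and $\theta\leq1$.} Then $\xi\neq\xi_0$. Let $v$ be the direction $(-\theta,-\nu,0)$. Since $\theta\sin\theta\geq1-\cos\theta$ for $|\theta|\leq1$, formula \eqref{eq:q} gives
\[
-Dq\,v\geq2\Vert\nu\Vert^2+2(1+2\nu_0)(1-\cos\theta)>0,
\]
so $DG_0\,v\ll0$. At a lateral point we have $z\leq0$, and $F=G_0$ nearby. At the other points,
\[
DG_1\,v=\big[-2\Vert\nu\Vert^2\beta'(\Vert\nu\Vert^2)(\sigma_1-4)-\beta(\Vert\nu\Vert^2)\,\theta\sigma_1'\big]k\ll0,
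\]
since both terms are nonpositive, the first is negative if $\nu\neq0$, and the second is negative if $\theta\neq0$. As $F$ is a convex combination of $G_0$ and $G_1$ with weights depending only on $z$, the direction $v$ is good.

\item \emph{$z\geq2$ and $\nu\neq0$.} The point is not lateral, and $F$ is a convex combination of $G_1$ and $G_2$. The direction $(0,-\nu,0)$ is good by \eqref{eq:p1}.

\item \emph{$z\geq2$ and $\nu=0$.} Here $\theta>-1$ and $G_j=\Gamma_j(\theta)$ for $j=1,2$. If $\theta<0$, then $\partial_\theta$ is good because $\sigma_1'$ and $\sigma_2'$ are negative. If $z\geq3$, then $\partial_\theta$ is good by \eqref{eq:p3}. If $2<z<3$ and $\theta\geq0$, then $\partial_z$ is good by \eqref{eq:p2}. If $z=2$ and $\theta>0$, then $-\partial_\theta$ is good by \eqref{eq:p3}. The point with $z=2$ and $\theta=0$ belongs to $O_-$.
\end{itemize}

The set $A\setminus(O_+\cup O_-)$ is compact and $I$ is open. Hence, for a small $\eta>0$, which we now fix, every point of $A$ has a good direction. Cover $A$ by finitely many compact sets, on each of which one constant direction in the coordinates $(\theta,\nu,z)$ is good. This gives, on the whole region \eqref{eq:inner}, uniformly bounded vectors $v\in X$ such that the pairs $(F(x),DF(x)v)$ lie in a compact subset of $I$. The region lies within distance $6$ of the center of $\Omega$. So $u=x+tv$ belongs to $\Omega$ for a fixed small $t>0$, and \eqref{eq:goal} follows.\qed

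\begin{thm}\label{thm:fail}
Let $Q$ be a regular vds and let $M\subseteq Y$ be a $C^\infty$ submanifold. Suppose that:

(a) (\textsc{Symmetry Condition}) there is a $C^\infty$ flow $(\psi_t)_{t\in\R}$ on $M$ whose velocity is everywhere improving, and every $D\psi_t$ maps improving tangent vectors of $M$ to improving vectors;

(b) (\textsc{Contractibility Condition}) some $C^\infty$ cycle lies in $M$ and is contractible in $M$.

\noindent Then there is a $C^\infty$ map $f:\ell^2\to Y$, with bounded first and second derivatives, such that $\Theta_f$ has a positive infimum on the closed unit ball. In particular, $Q$ does not have the Ekeland property on this ball.
\end{thm}

\proof By (b), there is a smooth map $g:\R^2\to M$ whose restriction to the unit circle is a cycle. On $V=\R^2\times\R$, with $\hat k=(0,1)$, define
\[
\Pi(p,t):=\psi_{-t}(g(p)),\qquad I:=\{(v,d)\in V\times V\mid s(\Pi(v),D\Pi(v)d)<0\}.
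\]
Since $\Pi(v+t\hat k)=\psi_{-t}(\Pi(v))$, condition (a) gives $-\hat k\in I(v)=I(v+t\hat k)$. So Proposition \ref{pr:ray} applies to $I$, $\hat k$ and the unit circle in the plane $t=0$. The continuous function $s(\Pi(v),D\Pi(v)d)$ has a negative maximum on the compact set $C$. Hence the gap function of $\Pi\circ F$ is bounded away from zero on $\Omega$. It remains to identify $\Omega$ with the unit ball of $\ell^2$ by a similarity and to multiply by the cutoff $1-\chi(\Vert x\Vert^2-2)$.\qed

Taking $M=\core$ and using Theorem \ref{thm:main}, we obtain a characterization.

\begin{cor}\label{cor:exact}
Let $Q$ be a regular vds whose core satisfies the Symmetry Condition. Then the following statements are equivalent:

(i) no cycle is contractible in the core;

(ii) $Q$ has the Ekeland property on every nonempty closed bounded convex subset of every Banach space;

(iii) $Q$ has the Ekeland property on the closed unit ball of $\ell^2$.
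\end{cor}

\begin{rmk}
If $Q(y+tk)=Q(y)$ for all $y$ and $t$, Theorem \ref{thm:fail} applies with $M=Y$ as soon as there is a cycle. For instance, delete the term $|h|$ from $D_Z$ in Example \ref{ex:three}. The cones on the plane $h=0$ and the cycle in it do not change, but the Ekeland property is lost.
\end{rmk}

\subsection{Domination structures associated with groups}

The next result shows that the Ekeland property can depend on the full fundamental group.

\begin{thm}\label{thm:group}
Let $\mathbb{G}$ be a finitely presented group. There is an algorithm that assigns to every word $w$ in the generators a semialgebraic description, with rational coefficients, of a regular vds $Q_w$ on $\R^8$. The structure $Q_w$ has pointed values, a Lipschitz weight map and at least one cycle, and:

(i) if $w\neq1$ in $\mathbb{G}$, then $Q_w$ satisfies the Homotopy Condition, and hence has the Ekeland property on every nonempty closed bounded convex subset of a Banach space;

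(ii) if $w=1$ in $\mathbb{G}$, then $Q_w$ does not have the Ekeland property on the closed unit ball of $\ell^2$.

\noindent Consequently, no algorithm decides whether a given regular semialgebraic vds on $\R^8$ has the Ekeland property on this ball.
\end{thm}

\proof \emph{Step 1: a quasimorphism.} In the free product $\mathbb{H}:=\mathbb{G}*\langle\mathsf{t}\rangle$ with an infinite cyclic group, put
\[
v:=w\,\mathsf{t}\,w\,\mathsf{t}\,w\,\mathsf{t}^{-2}.
\]
If $w=1$, then $v=1$. Following \cite{Rol}, let $\varphi(g)$ be the sum of the signs of the exponents of the $\mathsf{t}$-syllables in the reduced form of $g\in\mathbb{H}$. When two reduced forms are multiplied, cancelling syllables contribute opposite signs, and at most one pair of syllables merges without cancelling. Thus, with $|g|$ the word length,
\begin{equation}\label{eq:qm}
|\varphi(gg')-\varphi(g)-\varphi(g')|\leq3,\qquad|\varphi(g)|\leq|g|.
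\end{equation}
If $w\neq1$, then $\varphi(v^n)=n$ for all integers $n$.

\emph{Step 2: geometric data.} Fix a compact connected two-dimensional polyhedron $S\subseteq\R^5$ with rational vertices, and a vertex $p_0$, such that $\pi_1(S,p_0)=\mathbb{H}$. Write $S_t:=\{d(\cdot,S)<t\}$. Fix a rational $\epsilon\in(0,1/4]$ and a retraction of $S_{3\epsilon}$ onto $S$. Through this retraction, every loop in $S_{3\epsilon}$ based at $p_0$ has a class in $\mathbb{H}$. There is an integer $C_0$ such that the class of a based loop of length $l$ in $\overline{S_{2\epsilon}}$ has word length at most $C_0(1+l)$. To see this, replace the loop by a nearby polygon with $O(1+l)$ edges and with vertices in a fixed fine finite net. These data depend only on $\mathbb{G}$.

Given $w$, form a polygonal loop in $S$ that represents $v$. Search for a trigonometric polynomial $c:\R/2\pi\mathbb{Z}\to\R^5$ with rational coefficients that is an embedding, satisfies $c(0)=p_0$, and is uniformly closer than $\epsilon$ to this loop. One exists by general position, and it is homotopic to the polygonal loop in $S_\epsilon$. Next, find a rational $\rho\in(0,1]$ such that $\{d(\cdot,c)<4\rho\}$ is a tubular neighborhood of $c$ contained in $S_\epsilon$. On it, let $\theta(p)$ be the parameter of the nearest point of $c$. Define
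\[
a:=\min\big\{1,\max\{0,3-d(p,c)/\rho\}\big\}\,d\theta,
\]
extended by zero. This is a Lipschitz semialgebraic one-form. Finally, find an integer $A_0\geq1$ that bounds $\Vert a\Vert$ and $2\pi\Vert c'\Vert$. All these searches are effective: strict uniform closeness can be verified by numerical approximation, and the other requirements by Tarski's decision procedure for the real field.

\emph{Step 3: an inequality for contractible loops.} For a Lipschitz loop $\alpha$ in $\overline{S_{2\epsilon}}$, let $l(\alpha)$ be the length of its part in $\{d(\cdot,c)>\rho\}$. We compute, from $C_0$, $A_0$ and $\rho$ alone, an integer $C_1\geq A_0$ such that
\begin{equation}\label{eq:iso}
w\neq1,\quad\alpha\text{ contractible in }S_{3\epsilon}\quad\Longrightarrow\quad\oint_\alpha a\leq C_1\,l(\alpha).
\end{equation}
If $\alpha$ stays in $\{d(\cdot,c)>\rho\}$, the inequality is clear. If it stays in $\{d(\cdot,c)\leq2\rho\}$, it is homotopic to the $n$-fold iterate of $c$, where $\oint_\alpha a=2\pi n$. Then $v^n=1$, so $n=0$.

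Otherwise, let $\beta_1,\dots,\beta_J$ be the maximal arcs of $\alpha$ in $\{d(\cdot,c)>\rho\}$ that meet $\{d(\cdot,c)>2\rho\}$. Their lengths satisfy $l_i\geq2\rho$ and $\sum_il_i\leq l(\alpha)$. The arcs $\alpha_i$ between them lie in $\{d(\cdot,c)\leq2\rho\}$. Join each endpoint to $p_0$ by a normal segment followed by an arc of $c$, of total length at most $2A_0$. This turns $\alpha_i$ into a based loop of class $v^{n_i}$ over which $a$ has integral $2\pi n_i$. It turns $\beta_i$ into a based loop of some class $g_i$ and of length at most $l_i+4A_0$.

Since $v^{n_1}g_1\cdots v^{n_J}g_J=1$, the inequalities \eqref{eq:qm} give $\sum_in_i\leq\sum_i(|g_i|+6)$. Therefore
\[
\oint_\alpha a\leq\sum_{i=1}^J\Big[2\pi\big(C_0(1+l_i+4A_0)+6\big)+A_0(l_i+4A_0)\Big].
\]
As $l_i\geq2\rho$, each term is at most $C_1l_i$ for a computable $C_1$. This proves \eqref{eq:iso}.

\emph{Step 4: the structure.} Write $y=(z,h)$ with $z=(p,\zeta)\in\R^5\times\R^2$. Let $\mathbb{T}$ be the unit circle and $Z:=\overline{S_\epsilon}\times\mathbb{T}$. Define $Q_w$, in the form \eqref{eq:lorentz}, by
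\begin{align*}
s(y,\dot y)&:=\dot h+(C_1+2)\vartheta(\dot\zeta)-a(\dot p)+b(y)\Vert\dot z\Vert,\\
b(y)&:=\frac1{2A_0}+C_1\min\Big\{1,\frac{d(p,c)}{\rho}\Big\}+(2C_1+A_0+5)\min\Big\{1,\frac{D_Z(y)}{\epsilon}\Big\}.
\end{align*}
The coefficients are bounded, Lipschitz and semialgebraic. For a fixed $\zeta_0\in\mathbb{T}$, the curve $\hat c(\theta):=(c(\theta),\zeta_0,0)$ is a cycle, because $s(\hat c,\hat c')\leq-1/2$.

Suppose that $w\neq1$. By Lemma \ref{lm:lens}, $\core\subseteq\{D_Z\leq\epsilon\}$. So $p\in\overline{S_{2\epsilon}}$ and $\Vert\zeta\Vert\geq3/4$ on the core. If a cycle $\gamma$ were contractible in $\core$, the integrals of $dh$ and $\vartheta$ over it would vanish, and its $p$-component $\alpha$ would satisfy \eqref{eq:iso}. This would give
\[
0>\int s(\gamma,\gamma')\,dt\geq-\oint_\alpha a+C_1\,l(\alpha)\geq0,
\]
which is impossible. This proves (i).

Suppose that $w=1$. Let $M:=S_\epsilon\times\mathbb{T}\times\{0\}$, and let $\psi_t$ rotate $\zeta$ clockwise with unit speed. This flow preserves $s$, and on its velocity
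\[
s\leq-(C_1+2)+\tfrac12+C_1<0.
\]
Since $v=1$, the cycle $\hat c$ is contractible in $M$. Theorem \ref{thm:fail} gives (ii).

The last assertion follows from the Novikov--Boone theorem, according to which some finitely presented group has an unsolvable word problem \cite[Chapter 12]{Rot}.\qed

\begin{rmk}
Let $w\neq1$ be a commutator. Then $\hat c$ is homologous to zero in $M$, and $M\subseteq\core$ because every point of $M$ lies on a cycle. So no closed form as in Corollary \ref{cor:forms} (a) exists. Theorem \ref{thm:main} therefore covers structures for which even a multivalued utility function of this kind is unavailable.
\end{rmk}

\section{Numerical procedures and the dimension of the decision space}\label{s:num}

In this section the feasible set is the closed unit ball of a Euclidean or Hilbert space $H$. Let $L>0$, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\omega(0)=0$. We denote by $\mathcal{F}(H;L,\omega)$ the set of differentiable maps $f:H\to Y$ such that, for all $x,x'$,
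\[
\Vert f(0)\Vert\leq L,\qquad\Vert Df(x)\Vert\leq L,\qquad\Vert Df(x)-Df(x')\Vert\leq\omega(\Vert x-x'\Vert).
\]
Every uniformly smooth map belongs to such a class.

A deterministic first-order method knows $Q$ and obtains information on $f$ only by evaluating $(f(x),Df(x))$ at points that it chooses adaptively. Let $T_n(L,\omega,\tau)$ be the least worst-case number of evaluations with which such a method finds a feasible point with $\Theta_f\leq\tau$ for all $f\in\mathcal{F}(\R^n;L,\omega)$. By the proof of Proposition \ref{pr:equiv}, such a point yields a solution of the multiplier rule with an error that tends to zero with $\tau$, uniformly in $n$.

\begin{thm}\label{thm:num}
Let $Q$ be a regular vds on $\R^m$.

(i) If $Q$ has the Ekeland property on the closed unit ball of $\ell^2$, then $\sup_nT_n(L,\omega,\tau)<\infty$ for all $L$, $\omega$ and $\tau>0$. In particular, this holds under the Homotopy Condition.

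(ii) Otherwise, there are $L$, $\omega$ and $\tau>0$ such that $T_n(L,\omega,\tau)\geq\lfloor n/(m+1)\rfloor$ for all $n$.
\end{thm}

\proof (i) Consider the following method. Start with $E_0=\{0\}$. In round $i\geq1$, choose a $1/i$-net $A_i$ in the unit ball of $E_{i-1}$, with at most $(3i)^{\dim E_{i-1}}$ points, and evaluate $f$ and $Df$ on $A_i$. Stop if $\Theta_f\leq\tau$ at one of these points. Otherwise put
\[
E_i:=E_{i-1}+\sum_{x\in A_i}\operatorname{range}Df(x)^*.
\]
Both $\dim E_i$ and the number of evaluations in the first $i$ rounds are bounded in terms of $i$ and $m$ alone. So it suffices to bound the number of rounds independently of $n$ and $f$.

Suppose that, for every $j$, the method completes $j$ rounds without stopping for some $f_j\in\mathcal{F}(\R^{n_j};L,\omega)$. For $x\in A_i$, the map $Df_j(x)$ vanishes on $E_i^\perp$. Hence, for $i\leq j$, every $x\in A_i$ has a point $u$ in the unit ball of $E_i$ with
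\begin{equation}\label{eq:round}
s\big(f_j(x),Df_j(x)(u-x)\big)<-\tau.
\end{equation}
For each $j$, identify the nested spaces $E_0,\dots,E_j$ isometrically with initial coordinate subspaces of $\ell^2$. Pass to a diagonal subsequence along which, for each $i$, the space $E_i$ is eventually independent of $j$, and the restrictions $f_j|_{E_i}$ converge in $C^1$ on bounded sets. This is possible by the Arzel\`a--Ascoli theorem.

The limits define a map $f$ on $\bigcup_iE_i$. The map and its derivative satisfy the bounds of the class, and
\[
\Vert f(x+v)-f(x)-Df(x)v\Vert\leq\omega(\Vert v\Vert)\Vert v\Vert.
\]
So $f$ extends to an element of $\mathcal{F}(H;L,\omega)$, where $H$ is the closure of $\bigcup_iE_i$.

Passing to the limit in \eqref{eq:round}, within the finite dimensional space $E_i$, we see that every point of the unit ball of $E_{i-1}$ is within $1/i$ of a feasible point with $\Theta_f\geq\tau$. By density and continuity, $\Theta_f\geq\tau$ on the unit ball of $H$. By Remark \ref{rmk:compact}, $H$ is infinite dimensional, and hence isometric to $\ell^2$. This contradicts the Ekeland property.

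(ii) Take $f\in\mathcal{F}(\ell^2;L,\omega)$ with $\Theta_f>\tau>0$ on the unit ball. Suppose that a method on $\R^n$ makes at most $T$ evaluations, where $(m+1)(T+1)\leq n$, and treat its output as one further evaluation.

We build a linear isometry $J$ from a growing subspace $E\subseteq\R^n$ into $\ell^2$. When the method asks for $x$, first extend $J$ so that $x\in E$. Then extend it so that $J(E)$ contains the range of $Df(Jx)^*$. This uses at most $m+1$ new dimensions. Answer with $f(Jx)$ and $Df(Jx)JP_E$, where $P_E$ is the orthogonal projection onto the current space $E$.

At the end, extend $J$ isometrically to $\R^n$. Then $f\circ J\in\mathcal{F}(\R^n;L,\omega)$. At every stage, $J(E^\perp)$ is orthogonal to $J(E)$, so all the answers are correct for $f\circ J$. At the output point $x$, the supremum defining $\Theta_f(Jx)$ may be restricted to the unit ball of $J(E)$. Hence $\Theta_{f\circ J}(x)=\Theta_f(Jx)>\tau$, and the method fails.\qed

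\section{Conclusions}\label{s:concl}

For regular structures with finitely many criteria and uniformly smooth objectives, we have given a local form of the variational principle asked for in \cite{DGST}. It holds on all closed bounded convex subsets of Banach spaces, provided that no cycle is contractible in the core. Under a symmetry assumption on the core, this condition is also necessary. For every regular structure, the principle on the Hilbert ball is equivalent to dimension-free solvability by deterministic first-order methods. By Theorem \ref{thm:group}, both properties are undecidable for semialgebraic structures with eight criteria.

Three matters remain open here. We have no necessary and sufficient geometric condition without the symmetry assumption; Theorem \ref{thm:group} does not exclude a decidable one for three criteria. The bound in Theorem \ref{thm:num} (i) comes from a compactness argument, and the method behind it is not meant for practical use. Finally, we have not treated set-valued objective mappings.

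\end{document}
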